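# Transferring Permutation Equivariant Weight Matrices Between Input Sizes: A Sharp Cubic Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** A permutation equivariant weight matrix from $(\mathbb R^n)^{\otimes k}$ to $(\mathbb R^n)^{\otimes l}$ determines a mean pooling layer for every other input size as soon as $n\ge l+k$. We show that it controls the multilinear norms of these layers only once $n$ is of order $k^2(l+k)$. In particular, we find the worst-case growth of the norm for all $n,k,l$, up to absolute constants in the exponent and the prefactor. The upper bound comes from a Pólya urn with a negative parameter, and the lower bound from two explicit families of layers.

## 1 Introduction

The weights of a permutation equivariant layer are attached to combinatorial patterns rather than to individual coordinates. A layer for sets [22] or graphs [18] can therefore be trained on small inputs and then applied to large ones. This raises the question of how large the training inputs need to be.

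Earlier work bears on this question in two ways: it has determined when one size identifies the weights, and it has bounded the change in a model as the size grows. In the first direction, Maron et al. [18] found the equivariant matrices from $(\mathbb R^n)^{\otimes k}$ to $(\mathbb R^n)^{\otimes l}$ for $n\ge l+k$. Pearce-Crump [20], adapting an argument of Jones [14], obtained them for all $n$ as the image of a space of partition diagrams, and showed that this map is an isomorphism exactly when $n\ge l+k$. Godfrey et al. [12] studied the diagram basis, and Levin and Díaz [17] used representation stability to extend layers between sizes. In the second direction, Cai and Wang [9] proved convergence for mean pooling layers with bounded weights. Levin and Chandrasekaran [15] obtained $O(1/n)$ rates for polynomials, with constants that depend on the coefficients. Statistical treatments of size generalisation appear in [16, 21].

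In this paper, we determine how far the isomorphism of [20] can be improved to a stability statement that assumes nothing about the weights. Suppose that a layer has outputs bounded by $1$ on all inputs $f_1\otimes\dots\otimes f_k$ with $f_i\in[-1,1]^n$. One may think of it as the difference between a learned layer and its target. Let $K(n,k,l)$ be the supremum of the outputs that such a layer can have on the corresponding inputs of other sizes. For $0\le j<n$ and $n\ge l+k$, put
$$
\gamma_j=\log\frac{\sqrt n+\sqrt j}{\sqrt n-\sqrt j},\qquad \Gamma=\gamma_l+\gamma_{l+1}+\dots+\gamma_{l+k-1}. \tag{1}
$$
We prove that there is an absolute constant $c>0$ such that
$$
\tfrac15\cosh(c\,\Gamma)\le K(n,k,l)\le\cosh\Gamma\qquad\text{for all } n\ge l+k .
$$
For $n\ge 2(l+k)\ge4$, the exponent $\Gamma$ has order $k\sqrt{(l+k)/n}$. Hence the threshold for stability is $n\asymp k^2(l+k)$. Unlike the number of weights, it is not a function of $l+k$ alone. The upper bound holds for every class of inputs that is closed under resampling, so product inputs are already essentially the worst case. By contrast, for the class of all bounded tensors we compute the constant exactly, and its threshold is only $k(l+k)$.

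The closest earlier mathematics comes from the quantum collision problem [1, 8]. Zhandry [23] showed that a degree $k$ polynomial that is bounded by $1$ at all points $1/r$, $r\in\mathbb N$, changes by $O(k^3/n)$ between $1/n$ and $0$. From this one can deduce that $K(n,k,0)$ is bounded once $n$ exceeds a constant multiple of $k^3$. To our knowledge, the bound for all $n$ and $l$ and the matching lower bound are new. The main difficulty in the lower bound is that a linear layer reads each $f_i$ only once, and the $f_i$ need not agree with one another.

## 2 Chebyshev's Extremal Problem

Among polynomials of degree $q$ that are bounded by $1$ on $[-1,1]$, the Chebyshev polynomial $T_q$ grows fastest outside that interval. It satisfies $T_q(\cosh\gamma)=\cosh(q\gamma)$, and we will use this together with
$$
\cosh\gamma_j=\frac{n+j}{n-j}.
$$
Coppersmith and Rivlin [10] studied polynomials that are bounded only on a grid, and Becker et al. [3] obtained dimension-free bounds for product sets. The version that we need is the classical one for rational functions with prescribed poles; see [7]. We include a proof.

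**Lemma 1.** Let $S$ be a set of $m$ integers in $\{1,\dots,n-1\}$, and let $V_S$ be the space of real functions $Q(\alpha)/\prod_{j\in S}(\alpha+j)$, where $Q$ is a polynomial of degree at most $m$. There are $\alpha_0,\dots,\alpha_m\in[0,\infty]$ and $c_0,\dots,c_m\in\mathbb R$ such that
$$
\varphi(-n)=\sum_i c_i\,\varphi(\alpha_i)\quad\text{for all }\varphi\in V_S,\qquad \sum_i|c_i|=\cosh\Big(\sum_{j\in S}\gamma_j\Big).
$$

*Proof.* The case $m=0$ is trivial. Otherwise, write $\alpha=-z^2$ and set
$$
R(\alpha)=\tfrac12\big(B(z)+B(z)^{-1}\big),\qquad B(z)=\prod_{j\in S}\frac{z+\sqrt j}{z-\sqrt j}.
$$
Over the denominator $\prod_j(z^2-j)$, the numerator of $R$ is even in $z$ and has degree $2m$. Hence $R\in V_S$, and $R(-n)=\cosh\sum_{j\in S}\gamma_j$.

For $\alpha>0$ we have $R(\alpha)=\cos\big(2\sum_{j}\arctan\sqrt{j/\alpha}\big)$. The angle decreases from $m\pi$ to $0$, so $R$ takes the values $\pm1$ alternately at points $0=\alpha_0<\dots<\alpha_m=\infty$. A function in $V_S$ that vanishes at all of these points has a numerator of degree less than $m$ with $m$ zeros, so it is zero. The $c_i$ therefore exist, and taking $\varphi=R$ gives $\sum_i|c_i|\ge R(-n)$.

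If this inequality were strict, some $\varphi\in V_S$ would satisfy $|\varphi(\alpha_i)|<1$ for all $i$ and $\varphi(-n)=R(-n)$. The non-zero function $R-\varphi$ would then have $m$ zeros in $(0,\infty)$ and another at $-n$, which is impossible. ∎

We also use the following published result.

**Theorem 2** (Banach [2]). Let $H$ be a homogeneous polynomial on a real Euclidean space, with $|H|\le h$ on the unit ball. Then the symmetric multilinear form $\hat H$ with $\hat H(U,\dots,U)=H(U)$ satisfies $|\hat H(U_1,\dots,U_r)|\le h\prod_i\|U_i\|$.

## 3 Characterisation of Stable Transfer Between Sizes

Throughout, $k\ge1$ and $l\ge0$, and $[n]=\{1,\dots,n\}$. We write $n$ for the training size and $N$ for an arbitrary size.

### 3.1 Layers of Every Size

We draw a set partition $\pi$ of $[l+k]$ with $l$ vertices on top and $k$ below. It gives two $0/1$ matrices with rows $I\in[N]^l$ and columns $J\in[N]^k$. The **diagram matrix** $D_\pi$ has a $1$ where $(I,J)$ is constant on every block. The **orbit matrix** $X_\pi$ has a $1$ where, in addition, different blocks carry different labels. Let $b(\pi)$ be the number of blocks that lie entirely in the bottom row.

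**Definition 3.** A **layer** is a sequence of matrices
$$
W_N=\sum_\pi\lambda_\pi N^{-b(\pi)}D_\pi\qquad(N\ge1),
$$
whose weights $\lambda_\pi\in\mathbb R$ do not depend on $N$.

The factor $N^{-b(\pi)}$ is the usual mean pooling normalisation [9]. By [20], the map $\lambda\mapsto W_n$ is onto the space of $S_n$-equivariant matrices, and it is injective if and only if $n\ge l+k$.

We will specify layers by their values on product inputs. A **diagram term** is a product of Kronecker deltas between the output indices $i_1,\dots,i_l$, multiplied by an average of
$$
f_1(\nu_1)\cdots f_k(\nu_k)
$$
over some free indices in $[N]$, where each $\nu_j$ is an output index or a free index. Such a term is the $I$-th entry of $N^{-b(\pi)}D_\pi(f_1\otimes\dots\otimes f_k)$, where $\pi$ records which indices are identified. Consequently, any linear combination of diagram terms, with coefficients independent of $N$, defines a layer.

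**Definition 4.** The **multilinear norm** of $W_N$ is
$$
\|W_N\|=\max\big\{\|W_N(f_1\otimes\dots\otimes f_k)\|_\infty: f_1,\dots,f_k\in[-1,1]^N\big\}.
$$
The **transfer constant** $K(n,k,l)$ is the least $K$ such that $\|W_N\|\le K\|W_n\|$ for all layers and all $N$. It is $\infty$ if there is no such $K$.

**Example 5.** Let $l=k=1$ and $n=4$. The orbit matrix with zeros on the diagonal and ones elsewhere has norm $3$. It extends to the layer $(W_Nf)_i=\frac4N\sum_jf(j)-f(i)$, whose norm tends to $5$. Hence $K(4,1,1)\ge5/3=\cosh\gamma_1$.

### 3.2 An Upper Bound from Pólya Urns

We express the output of a layer at size $N$ through its outputs on subsamples of size $n$. The subsamples come from the urn of Blackwell and MacQueen [5].

**Definition 6.** Fix a probability vector $x\in\mathbb R^N$, distinct values $s(1),\dots,s(t)\in[N]$, and $\alpha\in[0,\infty]$. The **urn** extends $s$ to a random map $[n]\to[N]$ as follows. For $j=t,\dots,n-1$, it draws $s(j+1)$ from $x$ with probability $\alpha/(\alpha+j)$, and otherwise copies a uniformly chosen one of $s(1),\dots,s(j)$. This probability is taken to be $1$ if $j=0$ or $\alpha=\infty$. We write $\mathbb E_\alpha$ for the expectation and $\bar s=\frac1n\sum_je_{s(j)}$ for the empirical distribution.

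It is classical that an urn with negative parameters formally describes sampling without replacement. At $\alpha=-n$, this suggests that the sample exhausts the population, so that $\bar s=x$. The next proposition makes this precise.

**Proposition 7.** Let $n\ge t+k$, and take $\alpha_i,c_i$ from Lemma 1 with $S=\{t,\dots,t+k-1\}\setminus\{0\}$. Every polynomial $p$ on $\mathbb R^N$ of degree at most $k$ satisfies
$$
p(x)=\sum_ic_i\,\mathbb E_{\alpha_i}\,p(\bar s).
$$

*Proof.* Write $y^{\underline r}$ and $y^{\overline r}$ for falling and rising factorials. Let $\kappa=\sum_{j\le t}e_{s(j)}$ and $Y=n\bar s-\kappa$. Expand
$$
p\Big(\frac{\kappa+y}{n}\Big)=\sum_{|\beta|\le k}p_\beta\prod_{a\in[N]}y_a^{\underline{\beta_a}}. \tag{2}
$$

Let $0<\alpha<\infty$. Given the past, $s(j+1)$ equals $a$ with probability $(\alpha x_a+\#\{j'\le j:s(j')=a\})/(\alpha+j)$. So the first $r$ draws show a prescribed sequence with multiplicities $\beta$ with probability $\prod_a(\alpha x_a+\kappa_a)^{\overline{\beta_a}}/(\alpha+t)^{\overline r}$. In particular, the draws are exchangeable. Counting ordered choices of $|\beta|$ distinct draws gives
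$$
\varphi(\alpha):=\mathbb E_\alpha\,p(\bar s)=\sum_{|\beta|\le k}p_\beta\,\frac{(n-t)^{\underline{|\beta|}}}{(\alpha+t)^{\overline{|\beta|}}}\prod_a(\alpha x_a+\kappa_a)^{\overline{\beta_a}} .
$$
The right-hand side lies in $V_S$, since for $t=0$ the factor $\alpha$ in each denominator cancels. By continuity, the formula also holds at $\alpha=0$ and $\alpha=\infty$.

Now evaluate this rational function at $-n$, using $(-y)^{\overline r}=(-1)^ry^{\underline r}$. We obtain
$$
\varphi(-n)=\sum_\beta p_\beta\prod_a(nx_a-\kappa_a)^{\underline{\beta_a}},
$$
which equals $p(x)$ by (2). Lemma 1 completes the proof. ∎

For $s:[n]\to[N]$ and $v\in(\mathbb R^N)^{\otimes k}$, define the **resampled tensor** $s^*v\in(\mathbb R^n)^{\otimes k}$ by $(s^*v)_J=v_{s(J)}$.

**Proposition 8.** Let $n\ge l+k$. For every layer, every $N$ and every $v\in(\mathbb R^N)^{\otimes k}$,
$$
\|W_Nv\|_\infty\le\cosh\Gamma\cdot\max_{s:[n]\to[N]}\|W_n(s^*v)\|_\infty .
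$$
In particular, $K(n,k,l)\le\cosh\Gamma$.

*Proof.* Fix $I\in[N]^l$. Let $s(1),\dots,s(t)$ be its distinct entries, and let $I'\in[t]^l$ satisfy $s(I')=I$. Define
$$
p(x)=\sum_\pi\lambda_\pi\sum_J(D_\pi)_{I,J}\,v_J\prod_Bx_{j_B},
$$
where $B$ runs over the blocks of $\pi$ in the bottom row and $j_B$ is the label that $J$ gives to $B$. This polynomial has degree at most $k$, and its value at the uniform vector is $(W_Nv)_I$.

For any extension of $s$ to $[n]$, the tuples $I$ and $I'$ have the same pattern of equalities, and $s$ sends a uniform index in $[n]$ to an index with law $\bar s$. Hence $p(\bar s)=(W_n(s^*v))_{I'}$. Proposition 7, with $x$ uniform, gives
$$
(W_Nv)_I=\sum_ic_i\,\mathbb E_{\alpha_i}\big(W_n(s^*v)\big)_{I'} . \tag{3}
$$
Since $t\le l$ and $\gamma_j$ increases with $j$, we have $\sum_i|c_i|\le\cosh\Gamma$. Finally, $s^*(f_1\otimes\dots\otimes f_k)=(f_1\circ s)\otimes\dots\otimes(f_k\circ s)$, which gives the bound on $K$. ∎

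> **Procedure 1: How to Estimate $(W_Nv)_I$ Using Only the Weight Matrix $W_n$.**
>
> 1. Set $s(1),\dots,s(t)$ to the distinct entries of $I$, and find $\alpha_i,c_i$ as in Proposition 7.
> 2. Choose $i$ with probability proportional to $|c_i|$.
> 3. Complete $s$ using the urn with parameter $\alpha_i$ and uniform $x$.
> 4. Return $\operatorname{sign}(c_i)\big(\sum_j|c_j|\big)\big(W_n(s^*v)\big)_{I'}$.
>
> By (3), the estimate is unbiased for every choice of weights.

### 3.3 A Layer That Detects Its Output Indices

We now turn to lower bounds. At size at most $n$, any $l$ distinct output indices make up at least a fraction $l/n$ of the input, whereas at large sizes they are negligible. We amplify this difference using Grover's iteration [13].

**Proposition 9.** If $n\ge l+k$, then $K(n,k,l)\ge\cosh(k\gamma_l)$.

*Proof.* For $g\in\mathbb R^N$, put
$$
\mathcal E(g)=\frac1{n-l}\Big(\frac nN\sum_{j\in[N]}g(j)-\sum_{a=1}^lg(i_a)\Big),
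$$
so that $\mathcal E(1)=1$. With products taken entrywise, define $g_0=1$ and
$$
g_j=2\mathcal E(f_jg_{j-1})-f_jg_{j-1}.
$$
The expression $\mathcal E(g_k)\prod_{a<a'}(1-\delta_{i_a,i_{a'}})$ expands into diagram terms with coefficients independent of $N$, so it defines a layer. Only outputs with distinct indices are non-zero.

If $N\le n$ and the indices are distinct, then $\mathcal E$ is expectation under a probability vector. Hence $\mathcal E(g_j^2)=\mathcal E(f_j^2g_{j-1}^2)\le\mathcal E(g_{j-1}^2)$, and so $\|W_N\|\le1$.

For large $N$, let every $f_j$ be the vector $f$ that is $-1$ at $i_1,\dots,i_l$ and $1$ elsewhere. Put $m_j=\mathcal E(g_j)$. Then $m_0=1$ and $m_j=\mathcal E(fg_{j-1})$. Since $f^2=1$, we get $m_{j+1}=2m_1m_j-m_{j-1}$, and so $m_k=T_k(m_1)$. As $N\to\infty$, we have $m_1\to(n+l)/(n-l)=\cosh\gamma_l$. ∎

### 3.4 A Polynomial That Detects Rank

Proposition 9 is weak when $l$ is much smaller than $k$. For that case we first construct a polynomial in a matrix, and then turn it into a layer.

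Fix $1\le q<n$ and set
$$
P(h)=T_q\Big(\frac{n+q-2nqh}{n-q}\Big)\prod_{i=1}^{q-1}(1-ih).
$$
The two factors mirror the search and table-building stages of the collision algorithm in [8]. For integers $1\le r<q$ we have $P(1/r)=0$, and for $q\le r\le n$ every factor is bounded by $1$ at $1/r$. Moreover, all $2q-1$ zeros of $P$ are real and greater than $1/n$, so $P(h)=P(0)\prod_i(1-\zeta_ih)$ with $0<\zeta_i<n$. It follows that
$$
\begin{aligned}
&P(0)=\cosh(q\gamma_q),\\
&|P(1/r)|\le1&&\text{for } r\in[n],\\
&0\le P(1/r)\le P(0)&&\text{for } r\ge n,\\
&P(1/r)\ge P(0)/2&&\text{for } r\ge4qn.
\end{aligned}\tag{4}
$$

Write $P(h)=\sum_{j=1}^{2q}a_j\prod_{i=1}^{j-1}(1-ih)$. For an $N\times d$ matrix $U$, define
$$
\rho=\frac{UU^{\mathsf T}}N,\qquad H(U)=\sum_{j=1}^{2q}a_j\,j!\,\mathsf e_j(\rho)\,(\operatorname{tr}\rho)^{2q-j},
$$
where $\mathsf e_j(\rho)$ is the $j$-th elementary symmetric function of the eigenvalues. This is a homogeneous polynomial of degree $4q$ in $U$. If $u(\omega)$ denotes row $\omega$ of $U$, then the expansion of $\mathsf e_j$ in principal minors gives
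$$
j!\,\mathsf e_j(\rho)=\frac1{N^j}\sum_{\omega_1,\dots,\omega_j\in[N]}\det\big(u(\omega_a)\cdot u(\omega_{a'})\big)_{a,a'\le j}. \tag{5}
$$
We extend $H$ to complex matrices as a polynomial, without conjugation, and use the norm $\|U\|^2=\frac1N\sum_\omega\|u(\omega)\|_2^2$.

**Proposition 10.** Put $h_N=1$ for $N\le n$ and $h_N=P(0)$ for $N>n$. If $U$ is real and $V$ is complex, both of size $N\times d$, then
$$
|H(U)|\le h_N\|U\|^{4q},\qquad |H(U+V)-H(U)|\le h_N\big((\|U\|+2\|V\|)^{4q}-\|U\|^{4q}\big).
$$

*Proof.* For the first bound we may assume that $\|U\|=1$. The eigenvalues $x$ of $\rho$ then form a probability vector, and $H(U)=F(x):=\sum_ja_j\,j!\,\mathsf e_j(x)$.

We use the symmetrisation argument of Bollobás [6]. Choose a maximiser of $F$ on the simplex with the smallest support, and suppose that it has unequal non-zero coordinates $x_1,x_2$. With $x_1+x_2$ and the other coordinates fixed, $F$ is an affine function of $x_1x_2$. This product lies in the interior of its range, so the affine function is constant. We can therefore move to $x_1=0$, which is a contradiction.

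Hence the maximiser is uniform on some $r\le N$ coordinates, where $F$ equals $P(1/r)$. The same holds for a minimiser, and (4) gives the first bound.

For the second, substitute $U+\operatorname{Re}V+i\operatorname{Im}V$ into every argument of $\hat H$, expand, and apply Theorem 2 to each term. ∎

**Example 11.** Let $A\in[-1,1]^{N\times N}$ be a weighted graph. By (5), $H(A/\sqrt N)$ is an invariant layer of order $8q$ applied to $A^{\otimes4q}$. It is bounded by $1$ on all such graphs with at most $n$ vertices. On a Sylvester–Hadamard matrix, $\rho$ is $1/N$ times the identity, so the value is $P(1/N)$, which tends to $\cosh(q\gamma_q)$.

### 3.5 A Layer That Detects the Input Size

Example 11 uses the same input many times. To obtain a multilinear version, we read the values $f_i(\omega)$ as a noisy Hadamard encoding of a name for the point $\omega$, which we decode with a Fourier transform as in [4]. We then remove repeated factors by averaging over random phases, a device used in [19]. The decoder is designed so that disagreement among the $f_i$ shortens the decoded vector by enough to absorb the noise from these phases.

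**Proposition 12.** There is an absolute constant $c'>0$ such that, for all $n\ge l+k$,
$$
K(n,k,l)\ge\tfrac15\cosh\big(c'k\sqrt{k/n}\big).
$$

*Proof.* Since $K\ge1$, by decreasing $c'$ we may assume that $k$ exceeds a large absolute constant and that $n\le k^3$.

**Step 1: the construction.** Let $L$ be the power of two with $9L^2\le k<36L^2$. Put $M=L^2$ and $d=L^9$. Let $\mathcal F$ be the vector space $\mathbb F_2^{\log_2L}$, with characters $\chi_\sigma(y)=(-1)^{\sigma\cdot y}$.

Choose nine disjoint **pools** of $M$ indices from $[k]$. In each pool, give every index $i$ a type $\sigma_i\in\mathcal F$, using each type exactly $L$ times.

Let $z_i=2e^{\mathrm i\theta_i}$, where the $\theta_i$ are independent with density $(1+\cos\theta)/2\pi$ on $[0,2\pi]$. Then $\mathbb Ez_i=1$ and $\mathbb Ez_i^j=0$ for all $j\ge2$.

Given $f_1,\dots,f_k\in[-1,1]^N$, a point $\omega\in[N]$ and a pool, set
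$$
w_y=\frac1M\sum_{i\text{ in the pool}}z_if_i(\omega)\chi_{\sigma_i}(y)\qquad(y\in\mathcal F).
$$
With $\psi(w)=3w^4-2w^6$, form the vector $\xi=(\psi(w_y))_{y\in\mathcal F}$. Let $u(\omega)\in\mathbb C^d$ be the tensor product of the nine vectors $\xi$ that come from the nine pools, and let $U$ be the matrix with rows $u(\omega)$. We write $\xi^\circ$ and $U^\circ$ for the real arrays obtained by replacing every $z_i$ with $1$.

For a value of $q$ that we choose in Step 3, define
$$
G(f_1,\dots,f_k)=\mathbb E\,H(U).
$$
By (5), $H(U)$ is a linear combination, with coefficients independent of $N$, of averages of monomials in the quantities $z_if_i(\omega_j)$. The expectation deletes exactly those monomials in which some $f_i$ occurs more than once.

**Step 2: the noise in one pool.** Call a non-negative random variable $Y$ **small** if $(\mathbb EY^p)^{1/p}\le Cp/M$ for all $p\ge1$, where $C$ is an absolute constant. Suppose that the $Y_i$ are small with a common constant, and that the weights $\tau_i\ge0$ have a sum bounded by an absolute constant. Then $\sum_i\tau_iY_i$ and $(\sum_i\tau_iY_i^2)^{1/2}$ are small, by Minkowski's inequality.

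Fix a point and a pool. Let $\mu_y=\mathbb Ew_y$, so that $\xi^\circ=(\psi(\mu_y))_y$, and let $\Delta_y=w_y-\mu_y$. Parseval's identity gives
$$
\sum_y\mu_y^2\le1,\qquad\sum_y|w_y|^2\le4,\qquad\sum_y|\Delta_y|^2\le9. \tag{6}
$$
Each $\Delta_y$ is a sum of $M$ independent centred terms of modulus at most $3/M$. Hoeffding's inequality gives $\mathbb P(|\Delta_y|\ge r)\le4e^{-Mr^2/36}$, so $|\Delta_y|^2$ is small, say with constant $C$.

The sum $\sum_y|\Delta_y|^4$ is also small. For $p\le L$, its $p$-norm is at most $L(2Cp/M)^2\le4C^2p/M$. For $p>L$, we bound it by $9\max_y|\Delta_y|^2$ using (6), and the $p$-norm of this is at most $9L^{1/p}Cp/M\le18Cp/M$.

Put $\varepsilon=1-\max_y\mu_y^2$. The number $\psi(\mu_y)$ is the probability that $y$ appears at least twice in three independent draws from the sub-probability vector $(\mu_y^2)$. These events are disjoint, so $\sum_y\psi(\mu_y)\le1$. Hence
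$$
\|\xi^\circ\|_2^2\le\max_y\psi(\mu_y)=1-3\varepsilon^2+2\varepsilon^3\le1-\varepsilon^2. \tag{7}
$$
Also $\psi'(\mu)^2=144\mu^6(1-\mu^2)^2$. Treating the largest $\mu_y^2$ separately from the others, whose sum is at most $\varepsilon$, gives
$$
\sum_y\psi'(\mu_y)^2\le288\,\varepsilon^2. \tag{8}
$$

Since $\psi''(0)=\psi'''(0)=0$, there is an absolute constant $C_1$ such that, for $|\mu|\le1$ and $|\Delta|\le3$,
$$
|\psi(\mu+\Delta)-\psi(\mu)|\le|\psi'(\mu)||\Delta|+C_1|\mu||\Delta|^2+C_1|\Delta|^4 .
$$
Therefore
$$
\|\xi-\xi^\circ\|_2\le\Big(\sum_y\psi'(\mu_y)^2|\Delta_y|^2\Big)^{1/2}+C_1\Big(\sum_y\mu_y^2|\Delta_y|^4\Big)^{1/2}+C_1\sum_y|\Delta_y|^4 .
$$
By (6) and (8), there is a small variable $Y$ such that
$$
\|\xi-\xi^\circ\|_2\le\varepsilon\sqrt Y+Y. \tag{9}
$$

**Step 3: sizes at most $n$.** By (6), the vectors $\xi$ and $\xi^\circ$ have norm at most $176$. Let $\varepsilon(\omega)$ be the largest of the nine values of $\varepsilon$ at $\omega$. Changing one tensor factor at a time shows that (9) holds for the rows of $U-U^\circ$, with $\varepsilon(\omega)$ and a new small variable. The bound (7) holds for the rows of $U^\circ$ with $\varepsilon(\omega)$.

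Put $\eta^2=\frac1N\sum_\omega\varepsilon(\omega)^2$. Taking root mean squares over $\omega$, and using the weights $\varepsilon(\omega)^2/(N\eta^2)$ when $\eta>0$, we obtain a small variable $Y$ with
$$
\|U^\circ\|\le1-\eta^2/2,\qquad\|U-U^\circ\|\le\eta\sqrt Y+Y .
$$
Since $2\eta\sqrt Y-\eta^2/2\le2Y$, it follows that
$$
\|U^\circ\|+2\|U-U^\circ\|\le1+4Y. \tag{10}
$$

Let $C_2\ge1$ be the constant for this $Y$. It does not depend on $L$, $N$, $q$ or the inputs. Choose $q=\lfloor M/(80eC_2)\rfloor$, so that $1\le q<k\le n$. Then
$$
\mathbb E(1+4Y)^{4q}\le\mathbb Ee^{16qY}\le\sum_{p\ge0}\Big(\frac{16eC_2q}M\Big)^p\le\frac54. \tag{11}
$$
Proposition 10, (10) and (11) show that $|G|\le5/4$ whenever $N\le n$.

**Step 4: a large input.** Take $N=d$ and identify $[N]$ with $\mathcal F^9$. For $i$ in the $r$-th pool, let $f_i(\omega)=\chi_{\sigma_i}(\omega_r)$. Let $f_i=1$ for $i$ outside the pools.

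In the $r$-th pool, $\mu_y$ is then $1$ for $y=\omega_r$ and $0$ otherwise. Hence $U^\circ$ is the identity matrix, $\|U^\circ\|=1$ and $H(U^\circ)=P(1/d)$. As $k$ is large, $d>(k/36)^{9/2}\ge4k^4\ge4qn$. By (4), Proposition 10, (10) and (11),
$$
G\ge P(1/d)-\tfrac14P(0)\ge\tfrac14P(0).
$$

**Step 5: obtaining a layer.** Introduce a new free index $\omega_0$. Multiply each monomial of $G$ by $f_i(\omega_0)$ for every $i\in[k]$ that it omits, and average over $\omega_0$. The result $\tilde G$ is a linear combination of diagram terms. Let $W$ be the layer whose outputs all equal $\tilde G$.

For inputs with entries $\pm1$, we have
$$
\tilde G(f_1,\dots,f_k)=\frac1N\sum_{\omega_0}\Big(\prod_if_i(\omega_0)\Big)\,G\big(f_1(\omega_0)f_1,\dots,f_k(\omega_0)f_k\big).
$$
A multilinear form attains its norm on such inputs, so Step 3 gives $\|W_N\|\le5/4$ for all $N\le n$.

For the input in Step 4, $\prod_if_i(\omega_0)=1$ because each character is repeated an even number of times. Moreover, $f_i(\omega_0)f_i(\omega)=f_i(\omega_0+\omega)$, and $G$ is invariant under permutations of the points. Hence $\tilde G=G$ on this input, and
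$$
K(n,k,l)\ge\tfrac15P(0)=\tfrac15\cosh(q\gamma_q).
$$
The result follows because $\gamma_q\ge2\sqrt{q/n}$ and $q$ is at least a constant multiple of $k$. ∎

### 3.6 The Transfer Constant

Propositions 8, 9 and 12 together give our main result.

**Theorem 13 (Transfer Between Sizes).** If $n<l+k$, then $K(n,k,l)=\infty$. There is an absolute constant $c>0$ such that, for all $n\ge l+k$,
$$
\tfrac15\cosh(c\,\Gamma)\le K(n,k,l)\le\cosh\Gamma .
$$
If $n\ge2(l+k)\ge4$, then
$$
\frac k{\sqrt2}\sqrt{\frac{l+k}n}\le\Gamma\le4k\sqrt{\frac{l+k}n}.
$$
In this range, $K$ therefore stays bounded if and only if $k^2(l+k)/n$ does.

*Proof.* If $n<l+k$, some non-zero choice of weights has $W_n=0$ and $W_{l+k}\ne0$. Suppose that $n\ge l+k$. The upper bound is Proposition 8. The lower bound follows from Propositions 9 and 12, with $c=\min(1/4,c'/8)$, once we show that
$$
\Gamma\le2k\gamma_l+4k\sqrt{k/n}. \tag{12}
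$$

Put $\theta=k/(n-l)\le1$. For $0\le i<k$, the convexity of $y\mapsto-\log(1-y)$ gives
$$
\gamma_{l+i}-\gamma_l=2\log\frac{\sqrt n+\sqrt{l+i}}{\sqrt n+\sqrt l}-\log\Big(1-\frac{\theta i}k\Big)\le2\sqrt{\frac kn}-\theta\log\Big(1-\frac ik\Big).
$$
Summing over $i$ and using $k^k/k!\le e^k$, we get $\Gamma\le k\gamma_l+2k\sqrt{k/n}+\theta k$. If $l\le n/2$, then $\theta\le2\sqrt{k/n}$. Otherwise, $\theta\le1\le\gamma_l$. This proves (12).

Finally, $\gamma_j=2\operatorname{artanh}\sqrt{j/n}$ lies between $2\sqrt{j/n}$ and $4\sqrt{j/n}$ when $j\le n/2$. This gives the upper estimate for $\Gamma$. Pairing $j$ with $2l+k-1-j$ gives $\Gamma\ge k\sqrt{(l+k-1)/n}$, and hence the lower estimate. ∎

**Remark 14.** The layers in Propositions 9 and 12 are bounded at every size $N\le n$. Training on all of these sizes at once therefore does not lower the threshold.

### 3.7 A Note on the Operator Norm

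The threshold is smaller if the layer is known to be bounded on *all* tensors with entries in $[-1,1]$. Let $K_{\mathrm{op}}$ be defined like $K$, but with the operator norm from $\ell_\infty$ to $\ell_\infty$, which is the largest $\ell_1$ norm of a row. In this case an orbit matrix is extremal.

**Theorem 15.** For $n\ge l+k$,
$$
K_{\mathrm{op}}(n,k,l)=\prod_{j=l}^{l+k-1}\frac{n+j}{n-j}=\prod_{j=l}^{l+k-1}\cosh\gamma_j .
$$

*Proof.* Fix the pattern of equalities in a row index $I$, and suppose that it has $t$ blocks. Consider the partitions $\pi$ that restrict to this pattern on the top row, and let $R_\pi$ be row $I$ of $N^{-b(\pi)}D_\pi$. Row $I$ of every other normalised diagram matrix is zero or one of these. So row $I$ of a layer is $\sum_\pi r_\pi R_\pi$, with coefficients $r_\pi$ independent of $N$.

Each $R_\pi$ is a probability vector. As $N\to\infty$, its mass concentrates on the support of row $I$ of $X_\pi$, and these supports are disjoint. Hence the supremum over $N$ of the $\ell_1$ norm of the row is $\sum_\pi|r_\pi|$.

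At size $n$, the rows of these $X_\pi$ form a basis for the possible rows and have disjoint supports. The ratio of $\sum_\pi|r_\pi|$ to the $\ell_1$ norm is therefore maximised by one of them. With $b=b(\pi)$, that row has norm $\prod_{j=t}^{t+b-1}(n-j)$.

Order the blocks of $\pi$ so that the $t$ blocks meeting the top row come first, and call their labels $\nu_1,\dots,\nu_{t+b}$. Given that the first $t$ labels are distinct, the indicator that all of them are distinct is
$$
\prod_{j=t}^{t+b-1}\Big(1-\sum_{i\le j}\delta_{\nu_i,\nu_{j+1}}\Big).
$$
A term with $e$ deltas contributes $(-1)^en^{b-e}R_{\pi'}$ for some $\pi'$ with $b(\pi')=b-e$. The sign depends only on $\pi'$, so there is no cancellation, and $\sum_{\pi'}|r_{\pi'}|=\prod_{j=t}^{t+b-1}(n+j)$.

The ratio is largest for $t=l$ and $b=k$. It is attained by $W_n=X_\pi$, where $\pi$ is the partition into singletons. ∎

For $n\ge2(l+k)\ge4$, the logarithm of $K_{\mathrm{op}}$ has order $k(l+k)/n$. For instance, if $l=k$ and $n=k^2$, then $K_{\mathrm{op}}$ stays bounded as $k\to\infty$, while $K=e^{\Theta(\sqrt k)}$.

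### 3.8 Features, Biases and Other Inputs

The coefficients and distributions in (3) do not depend on the weights or on the input, and $\sum_ic_i=1$. We can therefore sum (3) over input channels and add an equivariant bias that depends only on the pattern of equalities in $I$. Consequently, the bound $\cosh\Gamma$ holds with features and biases. It also holds for any class of inputs that is closed under resampling, such as tensor powers of point clouds or of adjacency matrices.

Proposition 7 also applies to optimisation. Let $p$ have degree at most $k$ and range $[0,1]$ on a simplex of any dimension. Let $\delta$ be its minimum over the points with denominator $n\ge k$, and take $t=l=0$. Applying the proposition to $p-(1+\delta)/2$ gives $1+\delta\le(1-\delta)\cosh\Gamma$. Since $\tanh$ is subadditive on $[0,\infty)$,
$$
\delta\le\tanh^2(\Gamma/2)\le\frac1n\Big(\sum_{j<k}\sqrt j\Big)^2\le\frac{4k^3}{9n}.
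$$
The bound of de Klerk, Laurent and Parrilo [11] is $(1-n^{\underline k}/n^k)\binom{2k-1}kk^k$. The order $k^3/n$, with a larger constant, can also be deduced from [23].

### 3.9 Limitations and Discussion

Our results concern a single linear layer with mean pooling, in the worst case over its weights. They do not show that training will find the layers of Propositions 9 and 12. They do show that a small error on all product inputs up to size $n$ cannot, by itself, exclude them.

We have not determined the best constant in the exponent, and the value of $c'$ from Proposition 12 is very small. The estimates are much closer when $k$ is small compared with $l$ and $n-l$, since
$$
\cosh(k\gamma_l)\le K(n,k,l)\le\cosh(k\gamma_{l+k-1}).
$$
For $k=1$, these two bounds coincide.

## 4 Conclusion

We have given a quantitative form of the correspondence between partition diagrams and permutation equivariant weight matrices. A matrix at size $n$ determines its layer when $n\ge l+k$. It controls the operator norm at all sizes when $n$ is of order $k(l+k)$, and the multilinear norm only when $n$ is of order $k^2(l+k)$. This last size suffices for every class of inputs that is closed under resampling, and our two constructions show that its order cannot be improved.
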